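\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TM}{TM}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Input Design for the Stable AR(1) Model\\ with Unknown Stationary Gaussian Noise:\\ The Price of Uniform Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the coefficient $|\vartheta|\le\theta<1$ of a first order autoregression driven by an input of energy $N$ and by a centred stationary Gaussian noise. All that is known about the noise is that its variance is at most one and its covariance matrices are nonsingular. We compare an adaptive experiment of $N$ steps with the Cram\'er--Rao bound of the best experiment of $m$ steps and the same energy, designed with full knowledge of the model. The worst-case ratio of the mean square error to this bound can be made to tend to $1$ if and only if $m=o(N/\log N)$. For $N/\log N\le m\le cN$ the best ratio is $\exp(\Theta(\sqrt{m\log N/N}))$. No smoothness, mixing or lower bound on the spectrum is assumed, so the error can be far below $1/N$. When the spectrum has a zero of order $\alpha$ at an unknown frequency, the minimax mean square error is of order $(\log N)^\alpha/N^{1+\alpha}$.
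\end{abstract}

\section{Introduction}

Mean reversion is often observed through noise with memory. In rough volatility models \cite{GJR}, for instance, the driving noise is fractional with Hurst index $H<1/2$, and its spectral density vanishes at the origin. Motivated by such models, Cai \cite{Cai} studied the controlled autoregression
\begin{equation}\label{model}
X_t=\vartheta X_{t-1}+u_t+\xi_t,\qquad X_0=0,
\end{equation}
where $\xi$ is a regular stationary Gaussian sequence. Building on \cite{BC,BCK}, that paper finds an input $u$ that asymptotically maximizes the Fisher information, and studies the maximum likelihood estimator. The input, its energy constraint and the estimator are all computed from the covariance of $\xi$. Remark~2 of \cite{Cai} raises the problem of an unknown covariance, for a family with one parameter.

Here we drop the parametric family altogether. We use the constraint $\sum u_t^2\le N$, which does not involve the noise and agrees with that of \cite{Cai} for white noise. The best input then solves an eigenvalue problem \cite{Levadi}: it puts its energy where the noise is weakest. If the spectrum has a zero, a narrow notch or a gap, the information can exceed $N$ by an arbitrarily large factor. An uninformed experimenter must find this quiet region from a single trajectory, and must then keep the rest of the noise from leaking into it.

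To measure how well this can be done, fix $\theta\in(0,1)$ and put $\mathbb K=[-\theta,\theta]$. Let $\mathcal M$ be the set of spectral measures of all real centred stationary Gaussian sequences with variance at most $1$ and nonsingular covariance matrices. A \emph{design} chooses each $u_t$ as a function of $X_1,\dots,X_{t-1}$ and of an independent random seed, with $\sum u_t^2\le N$ surely. Estimators may use the seed. Let $\mathcal J_{m,N}(\vartheta,\mu)$ be the supremum over all designs of the Fisher information about $\vartheta$ in $X_1,\dots,X_m$, when $\mu\in\mathcal M$ is known. For $2\le m\le N$ define the \emph{price of adaptation}
\begin{equation}\label{price}
\mathcal P(m,N)=\inf_{u,\bar\vartheta_N}\ \sup_{\vartheta\in\mathbb K,\ \mu\in\mathcal M}\ \mathcal J_{m,N}(\vartheta,\mu)\,\E_{\vartheta,\mu}(\bar\vartheta_N-\vartheta)^2 .
\end{equation}
The infimum is over designs of $N$ steps and estimators, none of which may depend on $(\vartheta,\mu)$. This is the efficiency criterion of \cite{Cai}, made uniform over the noise. Both experimenters have the same energy, and the uninformed one has more time.

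We prove that $\mathcal P(m,N)\to1$ exactly when $m=o(N/\log N)$, and we find the order of $\log\mathcal P(m,N)$ for $N/\log N\le m\le cN$. Thus slightly more than a logarithmic factor in time replaces all knowledge of the noise.

Earlier results on adaptive input design use a specified noise model. Two-stage designs for an unknown system parameter appear in \cite{OKC}. The closest result known to us is that of Huang, Hjalmarsson and Gerencs\'er \cite{HHG}. They match the accuracy of the optimal input for a fixed system whose noise filter is rational, of known order, stable and inversely stable. The finite-sample theory of \cite{WJ,WSJ,CJI} concerns independent noise; see also \cite{IP}. Those works allow more general systems than \eqref{model}, but their noise spectra are bounded away from zero. In \eqref{price} the noise may change with $N$, it need not be ergodic or have a spectral density, and the rate to be matched can be arbitrarily fast.

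\begin{rem}
A direct plug-in argument would need the covariance matrix with an error below its smallest eigenvalue. That eigenvalue has no positive lower bound on $\mathcal M$. Our procedure never estimates the covariance.
\end{rem}

\begin{rem}
Several ingredients come from elsewhere. Minimizing the output of a filter under a gain constraint is Capon's principle \cite{Capon}; see also \cite{LS}. Juditsky and Nemirovski \cite{JN} compare a data-driven filter with an ideal one by commuting the two, in the setting of signals in white noise; see also \cite{HJNO}. Expressing leakage through differences of samples one period apart is familiar from multitone equalization \cite{VA}. Random-phase multisines are standard inputs \cite{PS}. The lower bound follows the usual mechanism behind logarithmic costs of adaptation \cite{Lepski}.
\end{rem}

Section~\ref{s2} introduces the filtered Fourier transform and computes the information. Section~\ref{s3} states the results, and Section~\ref{s4} describes the experiment. The theorems are proved in the Appendix.

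\section{Preliminaries and Notations}\label{s2}

\subsection{Stationary Gaussian sequences}
A measure $\mu\in\mathcal M$ lives on the unit circle, is invariant under conjugation, and gives $\E\xi_s\xi_t=\int\zeta^{t-s}d\mu(\zeta)$. Integrals with no measure indicated are taken against normalized arc length. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, $\|\cdot\|_\infty$ for the supremum on the circle, and $\|\cdot\|_r$ for $L^r$ norms of random variables. The positive constants $c,C$ depend only on $\theta$ unless stated otherwise.

Let $Z$ be a centred Gaussian vector with covariance $\Sigma$. For even $r\ge2$ and real $\nu\ge2$,
\begin{equation}\label{gauss}
\big\||Z|\big\|_r^2\le\tr\Sigma+r\|\Sigma\|,\qquad
\big\||Z|^{-1}\big\|_r^2\le\frac1{\tr\Sigma-r\|\Sigma\|},\qquad
\big\||Z|\big\|_\nu^2\le(\nu-1)\tr\Sigma ,
\end{equation}
where the second bound requires a positive denominator. The first two follow by iterating the integration by parts formula
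$\E|Z|^{2j+2}=\tr\Sigma\ \E|Z|^{2j}+2j\,\E[Z^\top\Sigma Z\,|Z|^{2j-2}]$
for positive or negative $j$. The third follows from the scalar case by Minkowski's inequality. We also use Anderson's inequality \cite{Anderson}: among balls of a given radius, the centred one has the largest probability for $Z$.

\subsection{Model Transformation}
Let $\ell\le n$. An \emph{$(n,\ell)$-record} is a sequence $x=(x_t)_{-2\ell<t\le n}$. Its \emph{defect} is $d_t=x_t+x_{t+n}$, $-2\ell<t\le0$. The record is \emph{antiperiodic} if $d=0$. On $\mathcal Z_n=\{z:z^n=-1\}$ we use the Fourier transform
\[
\hat x(z)=n^{-1/2}\sum_{t=1}^nx_tz^t ,
\]
which is a unitary function of $(x_1,\dots,x_n)$.

A \emph{filter} is a polynomial $p(\zeta)=\sum_{j=0}^\ell p_j\zeta^j$ with complex scalar or vector coefficients. It acts by $(px)_t=\sum_jp_jx_{t-j}$, $-\ell<t\le n$, with operator norm at most $\|p\|_\infty$. Define
\[
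b_p(x)(z)=\frac{\langle\widehat{px}(z),p(z)\rangle}{|p(z)|^2},\qquad
R_p(x)=\Big(\sum_{-\ell<t\le0}|(pd)_t|^2\Big)^{1/2},
\]
with $b_p(x)(z)=\hat x(z)$ if $p(z)=0$. For antiperiodic $h$ we have $\widehat{ph}=p\hat h$, so
\begin{equation}\label{equiv}
b_p(x+h)=b_p(x)+\hat h,\qquad R_p(x+h)=R_p(x).
\end{equation}
Two filters that both suppress the defect give nearly the same transform, however large $x$ is.

\begin{lem}\label{commute}
If $\|p\|_\infty\le1$ and $\|q\|_\infty\le1$, then
\[
\Big(\sum_{z\in\mathcal Z_n}|p(z)|^2|q(z)|^2\,|b_p(x)(z)-b_q(x)(z)|^2\Big)^{1/2}\le R_p(x)+R_q(x).
\]
\end{lem}

\begin{proof}
The sequence $px$ is the sum of an antiperiodic sequence and of a sequence equal to $pd$ on $(-\ell,0]$ and to zero on $[1,n]$. Hence the Fourier transform of $(q\otimes p)x$ is within $R_p(x)$ of $q\otimes\widehat{px}$ in $\ell^2(\mathcal Z_n)$. Convolutions commute, so it is also within $R_q(x)$ of $\widehat{qx}\otimes p$. At each $z$ with $q(z)\otimes p(z)\ne0$, project the difference of these two vectors on $q(z)\otimes p(z)$.
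\end{proof}

\subsection{Fisher Information}
Let $\Gamma_m$ be the covariance of $(\xi_1,\dots,\xi_m)$, and let $V=(\vartheta^{t-s-1}1_{s<t})_{t,s\le m}$. Then $(X_{t-1})_{t\le m}=V(u+\xi)$, and the score is $(V(u+\xi))^\top\Gamma_m^{-1}\xi$. The Cholesky factorization of $\Gamma_m$ writes the score as a martingale, as in \cite{BCK,Cai}. So the information of any design is $\E|\Gamma_m^{-1/2}V(u+\xi)|^2$. Put
\[
\lambda_m=\lambda_m(\vartheta,\mu)=\|\Gamma_m^{-1/2}V\|^{-2}=\min_y\frac{y^\top\Gamma_my}{|V^\top y|^2}.
\]
Taking $u$ along a top singular vector, and using the triangle inequality for the converse, we get
\begin{equation}\label{info}
N/\lambda_m\le\mathcal J_{m,N}\le(\sqrt N+\sqrt m)^2/\lambda_m .
\end{equation}
The sequence $\lambda_m$ is nonincreasing, and $\lambda_2\le1$.

Let $a(\zeta)=1-\vartheta\zeta$ and $\varphi(\zeta)=\sum_ty_t\zeta^{m-t}$. Apart from a zero, the entries of $V^\top y$ are the first $m-1$ Taylor coefficients of $\varphi/a$. So there is a real polynomial $\varphi$ with
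\begin{equation}\label{phi}
\deg\varphi<m,\qquad\int|\varphi/a|^2=1,\qquad\int|\varphi|^2d\mu\le\lambda_m .
\end{equation}
Conversely, the choice $\varphi=a\psi$ shows that, for every complex polynomial $\psi\neq0$ of degree at most $m-2$,
\begin{equation}\label{psi}
\lambda_m\le\int|a\psi|^2d\mu\Big/\int|\psi|^2 .
\end{equation}

\section{Main Results}\label{s3}

Throughout, $\varkappa=m\log N/N$. The first theorem gives oracle inequalities that hold for all noises in $\mathcal M$ at once.

\begin{thm}\label{upper}
\textup{(I)} For every $\delta>0$ there is $c_\delta>0$, depending on $\delta$ and $\theta$, with the following property. For all large $N$, one design and one estimator satisfy
\[
\E_{\vartheta,\mu}(\bar\vartheta_N-\vartheta)^2\le\frac{1+\delta}{\mathcal J_{m,N}(\vartheta,\mu)}
\qquad\text{for all }\vartheta\in\mathbb K,\ \mu\in\mathcal M,\ 2\le m\le\frac{c_\delta N}{\log N}.
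\]
\textup{(II)} For all large $N$ and $2\le m\le cN$, we have $\mathcal P(m,N)\le Ce^{C\sqrt\varkappa}$.
\end{thm}

No form of feedback can improve the order of these bounds.

\begin{thm}\label{lower}
As $N\to\infty$, uniformly in $2\le m\le N$,
\[
\mathcal P(m,N)\ge(1-o(1))\exp\big(c\min(\varkappa,\sqrt\varkappa)\big).
\]
If the infimum in \eqref{price} is restricted to inputs that do not depend on the observations, it is at least $cm/\log m$ for $C\le m\le N$.
\end{thm}

Together the two theorems give
\[
\mathcal P(m_N,N)\to1\iff m_N=o(N/\log N),
\]
\[
\log\mathcal P(m,N)\asymp\sqrt{\frac{m\log N}{N}}\qquad\text{for }\frac N{\log N}\le m\le cN .
\]
In particular, against an informed experimenter who has a small fixed fraction of the time, the price is $e^{\Theta(\sqrt{\log N})}$.

For $\alpha>0$, let $\mathcal M_\alpha$ consist of those $\mu\in\mathcal M$ for which some frequency $\omega_0$ satisfies
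\[
\mu\{e^{i\omega}:|\omega-\omega_0|\le t\}\le t^{1+\alpha}\qquad\text{for all }t>0 .
\]
Up to a scale factor, fractional Gaussian noise with $H<1/2$ belongs to $\mathcal M_{1-2H}$.

\begin{cor}\label{rates}
With constants depending on $\alpha$ and $\theta$, as $N\to\infty$,
\[
\inf_{u,\bar\vartheta_N}\ \sup_{\vartheta\in\mathbb K,\ \mu\in\mathcal M_\alpha}\E_{\vartheta,\mu}(\bar\vartheta_N-\vartheta)^2\asymp\frac{(\log N)^\alpha}{N^{1+\alpha}} .
\]
This rate is attained without knowing $\alpha$. Over the measures in $\mathcal M$ that vanish on some arc of a given positive length, the minimax risk is exponentially small in $N$.
\end{cor}

\begin{rem}
For unit white noise, \eqref{psi} gives $\lim\lambda_m\le(1-|\vartheta|)^2$. So Theorem~\ref{upper}(I) recovers the contribution $(1-|\vartheta|)^{-2}$ of the input to the information found in \cite{Cai}. The contribution of the noise alone is negligible in $\mathcal J_{m,N}$ when $m=o(N)$.
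\end{rem}

\begin{rem}
The results are statistical. We have not optimized the constants, and we make no claim about the cost of the minimizations below. Autoregressions of higher order are not treated.
\end{rem}

\section{The experiment and the estimator}\label{s4}

The experiment listens to the noise, selects a narrow band that appears quiet, and spends almost all its energy there.

\subsection{Parameters}
Let $\eps>0$ be small in terms of $\theta$, and let $N$ be large in terms of $\eps$ and $\theta$. In both cases below, $n$ is the largest multiple of $2K$ with $(L+7)n\le N$. Since $\lambda_m$ is nonincreasing, it suffices to treat the stated values of $m$.

\emph{Case I.} Take $K=\lceil\eps^{-7}\log N\rceil$, $L=\lceil\eps^{-18}\rceil$, $A=\eps^{-8}$ and $m=\lfloor\eps n/K\rfloor$.

\emph{Case II.} Here $\eps$ is fixed once $\theta$ is given, and $N/\log N\le m\le c_0N$. Take $W=\sqrt\varkappa\ge1$, $K=\lceil W^{-1}\log N\rceil$, $L=3$ and $A=e^{C_1W}$. The constants $c_0$ and $C_1$ are chosen in the proof of Lemma~\ref{smallball}.

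In both cases $K\to\infty$, $K=O(\log N)$, $A=N^{o(1)}$, and $n_1:=n+4m\le2n$. Put $\beta=K/n$. In Case I we have $m\beta\le\eps$. In Case II we have $m\beta\le22W$, $K\ge W/c_0$ and $K\ge n/m$.

The $(n/K)$th roots of unity cut the circle into closed arcs $B$ of normalized length $\beta$, with midpoints $z_B$. The arcs in the upper half circle are called \emph{bands}. Each arc contains $K$ points of $\mathcal Z_n$, and $|\cdot|_B$ denotes the Euclidean norm over these points. Let
\[
\Omega_B=B\cap\mathcal Z_{Ln}\ \text{ in Case I},\qquad\Omega_B=B\cap\mathcal Z_n\subset\mathcal Z_{3n}\ \text{ in Case II}.
\]
The size $M$ of $\Omega_B$ is $LK$ and $K$, respectively.

\subsection{Two statistics}
For an $(n,2m)$-record $x$, define the \emph{level} of $B$ by an infimum over scalar filters of degree at most $2m$ with $\|p\|_\infty\le1$:
\begin{align*}
S_B(x)&=\inf\big\{|b_p(x)|_B+\eps^{-3}R_p(x):\ \min\nolimits_B|p|\ge\eps\big\}&&\text{in Case I},\\
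S_B(x)&=\inf\big\{|px|:\ \max\nolimits_B|p|=1\big\}&&\text{in Case II}.
\end{align*}
For real $x$, conjugate arcs have the same level.

Let $\mathcal Q_B$ be the compact set of $\mathbb C^{2K}$-valued filters $q$ of degree at most $n_1$ such that $\|q\|_\infty\le1$, and $|q|\ge1/(6A)$ at all but at most $\eps^2M$ points of $\Omega_B$. For an $(Ln,n_1)$-record $x$, let $q$ minimize $R_q(x)$ over $\mathcal Q_B$. We choose $q$ as a measurable function of the defect, and put $b^B(x)=b_q(x)$. By \eqref{equiv},
\begin{equation}\label{equiv2}
b^B(x+h)=b^B(x)+\hat h\qquad\text{for antiperiodic }h .
\end{equation}

\subsection{The procedure}
\emph{Step 1.} Set $u_t=0$ for $t\le n_1$. Relabel $X_1,\dots,X_{n_1}$ as an $(n,2m)$-record $X^{(1)}$, and put $S_B=S_B(X^{(1)})$.

\emph{Step 2.} Set $u_{n_1+1}=N^{1/4}$ and $u_{n_1+2}=0$. Let $\tilde\vartheta$ be the point of $\mathbb K$ nearest to $N^{-1/4}X_{n_1+2}$. Select a band $\hat B$ minimizing $|1-\tilde\vartheta z_B|^2S_B$, and put $\Omega=\Omega_{\hat B}$.

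\emph{Step 3.} Draw $u_{n_1+3}$ uniformly from $[-N^{1/4},N^{1/4}]$. Relabel the next $2n_1+Ln$ instants as $-2n_1<t\le Ln$, and apply
\begin{equation}\label{input}
u_t=\frac{2\sigma}{\sqrt{Ln}}\re\sum_{z\in\Omega}s_zz^{-t},\qquad\text{where}\quad 2M\sigma^2\Big(1+\frac4{L\eps}\Big)=N-2\sqrt N .
\end{equation}
The $M$ phases $s_z$ are drawn independently and uniformly on the circle, conditionally on the event that \eqref{input} has energy at most $N-2\sqrt N$. The outputs form an $(Ln,n_1)$-record $X^{(2)}$.

The energy of \eqref{input} on $[1,Ln]$ is $2M\sigma^2$. Before conditioning, its expected energy on $t\le0$ is at most $8M\sigma^2/L$. So the conditioning event has probability at least $1-\eps$. The whole experiment uses energy at most $N$ and $3n_1+3+Ln\le N$ steps.

\emph{Step 4.} Let $G_\vartheta(z)=1/(1-\vartheta z)$ and $\dot G_\vartheta=\partial_\vartheta G_\vartheta$. Put
\[
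y_z=\sigma^{-1}\bar s_z\,b^{\hat B}(X^{(2)})(z),\qquad z\in\Omega .
\]
Let $\Omega_0$ consist of the first $j=\lceil\eps M\rceil$ points of $\Omega$. For each $z\in\Omega_0$ take a minimizer of $|y_z-G_t(z)|$ over $t\in\mathbb K$, and let $\vartheta_0$ be a median of these minimizers. The estimator is
\[
\bar\vartheta_N=\vartheta_0+\TM\Big(\re\frac{y_z-G_{\vartheta_0}(z)}{\dot G_{\vartheta_0}(z)}:\ z\in\Omega\setminus\Omega_0\Big).
\]
Here $\TM$ is the average of the values left after deleting the $j$ largest and the $j$ smallest.

\section{Appendix}

\subsection{Proof of Theorem \ref{upper}}
Fix $(\vartheta,\mu)$. All bounds below are uniform in this pair. Write $\lambda=\lambda_m$ and $w_B=|a(z_B)|^2$. The symbol $\Lambda$ stands for $1+C\eps$ in Case I and for $e^{CW}$ in Case II, with $C$ changing from line to line. By \eqref{info}, it suffices to show that
\begin{equation}\label{goal}
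\|\bar\vartheta_N-\vartheta\|_2\le\Lambda\sqrt{\lambda/N}.
\end{equation}
Put $T=\eps^{-5}$, and let $r$ be the largest even integer with $r\le\eps K/T$. Then $r\to\infty$, and $N^{2/r}\le\Lambda$.

We first show that some band has a low level. We then attach to each band a deterministic number $\eta_B$. It bounds the level from below and the noise of the second record from above, in both cases up to moments of order $r$. These moments are high enough to survive the selection of $\hat B$.

\begin{lem}\label{goodband}
There is a nonrandom band $B^*$ with $w_{B^*}\|S_{B^*}\|_\nu\le\Lambda\sqrt{(\nu-1)K\lambda}$ for all $\nu\ge2$.
\end{lem}

\begin{proof}
By symmetry we may search among all arcs. We bound the level using one nonrandom filter, so by \eqref{gauss} only second moments are needed. Take $\varphi$ from \eqref{phi}, and put
\[
\chi_z(\zeta)=\frac1m\sum_{i<m}(\zeta/z)^i,\qquad p_z=\frac{a\varphi\chi_z}{\|a\varphi\chi_z\|_\infty}.
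\]
Then $\deg p_z\le2m$. The filter $a\varphi\chi_z$ maps $X^{(1)}$ to $\varphi\chi_z\xi$, whose entries have variance $\int|\varphi\chi_z|^2d\mu$.

\emph{Case II.} Summing over $z^m=1$ gives $\sum|\chi_z|^2=1$ and $\sum|\varphi(z)|^2=m\int|\varphi|^2\ge cm$. So some $z$ satisfies $\int|\varphi\chi_z|^2d\mu\le C\lambda|\varphi(z)|^2/m$. For this $z$ we have $\E|p_zX^{(1)}|^2\le Cn\lambda/m\le CK\lambda$. Take an arc on which $|p_z|$ attains its maximum.

\emph{Case I.} Write $\chi_B=\chi_{z_B}$ and $p_B=p_{z_B}$. There are at least $m$ arcs, so $\sum_B|\chi_B|^2=1/(m\beta)$. Also $|\chi_B|\le1$ everywhere, and $|\chi_B|\ge1-2\eps$ on $B$.

Let $\pi_B=\beta\min_B|\varphi/a|^2$. By Cauchy--Schwarz and $\int|\varphi'|^2\le m^2\int|\varphi|^2$, the total variation of $|\varphi/a|^2$ is at most $Cm$. Hence $\sum\pi_B\ge1-C\eps$. Moreover,
\[
\sum_B\beta\|\varphi\chi_B\|_\infty^2\le2m\beta\sum_B\int|\varphi\chi_B|^2=2\int|\varphi|^2\le8 .
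\]
Call $B$ \emph{good} if $\pi_B\ge\eps\beta\|\varphi\chi_B\|_\infty^2$. The sum of $\pi_B$ over good arcs is still at least $1-C\eps$. For every arc,
\begin{equation}\label{gain}
\beta\min_B|a\varphi\chi_B|^2\ge(1-C\eps)w_B^2\pi_B .
\end{equation}
On a good arc this gives $|p_B|\ge c\sqrt\eps\ge\eps$, so $p_B$ is allowed in the definition of $S_B$.

Now put
\[
I_B=\sum_{z\in B\cap\mathcal Z_n}\int|\varphi(\zeta)|^2\Big|\frac1n\sum_{t=1}^n(z/\zeta)^t\Big|^2d\mu(\zeta),\qquad I'_B=m\beta\int|\varphi\chi_B|^2d\mu .
\]
Each family sums to $\int|\varphi|^2d\mu\le\lambda$. So some good arc has $I_B+\eps I'_B\le(1+C\eps)\lambda\pi_B$. For this arc, \eqref{gain} yields
\[
\E|b_{p_B}(X^{(1)})|_B^2\le\frac{nI_B}{\min_B|a\varphi\chi_B|^2}\le(1+C\eps)\frac{K\lambda}{w_B^2},
\]
\[
\E R_{p_B}(X^{(1)})^2\le\frac{8I'_B}{\beta\|a\varphi\chi_B\|_\infty^2}\le\frac{C\lambda}\eps .
\]
Since $K\to\infty$, the term $\eps^{-3}R_{p_B}$ is negligible.
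\end{proof}

\paragraph{The number $\eta_B$.}
Fix a band $B$. For a real $(n,2m)$-record $x$, put
\[
Ux=\sqrt2\,\big(\re\hat x(z),\im\hat x(z)\big)_{z\in B\cap\mathcal Z_n}\in\R^{2K},\qquad
x^\circ_t=\frac2{\sqrt n}\re\sum_{z\in B\cap\mathcal Z_n}\hat x(z)z^{-t}.
\]
The record $x^\circ$ is antiperiodic. On $[1,n]$ it is an orthogonal projection of $x$, with orthonormal coordinates $Ux$. Define
\[
Dx=\big(Ux,\ A(x-x^\circ)\big)\in\R^{2K}\oplus\R^{n_1}.
\]
This map is injective, its range contains the first summand, and $\|D\|\le3A$. Let $\Pi$ be the projection on the first summand, and let $\Sigma$ be the covariance of $DX^{(1)}$. Since $X^{(1)}$ is nondegenerate, $\Sigma$ and $D$ have the same range.

We define $\min(\Sigma,T\eta)$ by truncating eigenvalues. The function $\eta^{-1}\tr(\Pi\min(\Sigma,T\eta))$ is continuous, with limits $2KT$ at zero and $0$ at infinity. Choose $\eta=\eta_B>0$ such that
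\begin{equation}\label{eta}
\tr(\Pi\Sigma_0)=2K\eta,\qquad\Sigma_0=\min(\Sigma,T\eta).
\end{equation}

\begin{lem}\label{smallball}
For every band, $\|1/S_B\|_r\le\Lambda/\sqrt{K\eta_B}$.
\end{lem}

\begin{proof}
The matrix $\Sigma_0^{1/2}\Pi\Sigma_0^{1/2}$ has rank at most $2K$, norm at most $T\eta$, and trace $2K\eta$. Let $\mathcal E$ be the span of its eigenvectors with eigenvalue at least $\eps\eta$. These eigenvalues sum to at least $2K\eta(1-\eps)$, so $\dim\mathcal E\ge K/T$. For $g\in\mathcal E$ define the record $h=h(g)$ by $Dh=\Sigma_0^{1/2}g$. Then
\begin{equation}\label{h}
|Uh|\ge\sqrt{\eps\eta}\,|g|,\qquad|h-h^\circ|\le A^{-1}\sqrt{T\eta}\,|g|\le A^{-1}\eps^{-3}|Uh| .
\end{equation}
Let $g$ be standard Gaussian on a subspace $\mathcal E'\subset\mathcal E$. Since $\Sigma_0\preceq\Sigma$, we can write $X^{(1)}=X'+h(g)$ in law, with $X'$ independent of $g$.

Fix $X'$ and $\tau>0$. We bound the set of records in $X'+h(\mathcal E')$ with level below $\tau$. If this set is nonempty, fix an element $x$ of it, and let $x+h$ be any other element.

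\emph{Case I.} Take $\mathcal E'=\mathcal E$. The function $S_B$ is $3\eps^{-3}$-Lipschitz, and $|Uh|=\sqrt2|\hat h|_B$. So \eqref{h} gives $S_B(x+h^\circ)<\tau+\eps|\hat h|_B$. Let $p$ be a filter witnessing this inequality. Let $q$ be one witnessing $S_B(x)<\tau$, chosen independently of $h$. By \eqref{equiv} and Lemma~\ref{commute},
\[
|\hat h+b_q(x)|_B\le|b_p(x+h^\circ)|_B+\eps^{-2}\big(R_p(x)+R_q(x)\big)\le(1+\eps)\tau+\eps|\hat h|_B .
\]
As $|b_q(x)|_B\le\tau$, this forces $|\hat h|_B\le3\tau$. Thus $\hat h$ lies in a fixed ball of radius $(1+4\eps)\tau$. Anderson's inequality gives
\[
\mathbf P(S_B<\tau)\le\mathbf P\big(|Uh(g)|\le\sqrt2(1+4\eps)\tau\big)\qquad\text{for all }\tau>0 .
\]
The covariance of $Uh(g)$ has trace at least $2K\eta(1-\eps)$ and norm at most $T\eta$. Since $rT\le\eps K$, the claim follows from \eqref{gauss}.

\emph{Case II.} The filters may now vanish inside $B$. We need the following discrete form of Cartan's minimum modulus estimate. Given $\delta>0$, if $c_0$ is small, every filter allowed in $S_B$ satisfies
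\begin{equation}\label{cartan}
|p(z)|\ge e^{-CW/\delta}\quad\text{at all but at most $\delta K$ points of }B\cap\mathcal Z_n .
\end{equation}
To prove it, let $|p(z_0)|=1$ with $z_0\in B$, and put $\Psi(w)=p(z_0e^{2\pi i\beta w})$. Then $|\Psi(0)|=1$, and $|\Psi|\le e^{CW}$ on $|w|\le8$, because $m\beta\le22W$. By Jensen's formula, $\Psi$ has at most $CW$ zeros $w_i$ in $|w|\le4$. Write $\Psi=\Psi_1\prod(w-w_i)$. The maximum principle gives $|\Psi_1|\le e^{CW}$ on $|w|\le8$, and clearly $|\Psi_1(0)|\ge e^{-CW}$. Harnack's inequality then gives $|\Psi_1|\ge e^{-CW}$ on $|w|\le1$.

The points of $B\cap\mathcal Z_n$ correspond to points of $[-1,1]$ with spacing $1/K$. Discard those at distance less than $1/K$ from some $w_i$. There are at most $CW\le Cc_0K\le\delta K/2$ of them. For each $i$, the sum of $\log^+(1/|w-w_i|)$ over the remaining points is at most $CK$. So the nonnegative numbers $\log(1/|\Psi|)$ sum to at most $CWK$ over these points. Markov's inequality proves \eqref{cartan}.

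Next we use Kashin's theorem \cite{Kashin}: for every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all large $d$, $\R^d$ has a subspace of codimension at most $\gamma d$ on which $\sum|y_i|\ge c_\gamma\sqrt d\,|y|$. By Cauchy--Schwarz, deleting at most $c_\gamma^2d/4$ coordinates from such a vector leaves norm at least $c_\gamma|y|/2$.

Take $d=2K$ and $\gamma=1/(4T)$. Take $\delta=c_\gamma^2/8$ in \eqref{cartan}, which fixes $c_0$. Let $\mathcal E'$ consist of those $g\in\mathcal E$ for which $Uh(g)$ lies in Kashin's subspace. Then $\dim\mathcal E'\ge K/(2T)$.

Choose allowed filters with $|qx|<\tau$ and $|p(x+h)|<\tau$. The sequence $pqh=q\,p(x+h)-p\,qx$ has norm less than $2\tau$ on $[1,n]$. On the other hand, by Parseval's identity, \eqref{cartan} and \eqref{h}, this norm is at least
\[
|pq\hat h|_B-|h-h^\circ|\ge\big(e^{-C_2W}-A^{-1}\eps^{-3}\big)|Uh| ,
\]
where $C_2$ does not depend on $A$. Choose $C_1$ so that $A^{-1}\eps^{-3}\le e^{-C_2W}/2$. Then $|Uh|\le4e^{C_2W}\tau$. By \eqref{h} and Anderson's inequality,
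\[
\mathbf P(S_B<\tau)\le\mathbf P\big(|g|\le\Lambda\tau/\sqrt\eta\big)\qquad\text{for all }\tau>0 .
\]
Since $\dim\mathcal E'-r\ge K/(4T)$, the claim again follows from \eqref{gauss}.
\end{proof}

\begin{lem}\label{transfer}
For every band there is a function $Y_B\ge0$ of $\xi$ alone with $\|Y_B\|_r\le\Lambda\sqrt{\eta_B}$ and with the following property. Let $x$ be any real solution of $x_t=\vartheta x_{t-1}+\xi_t$ on the instants of the second record. Then some $\Omega'\subset\Omega_B$, omitting at most $2\eps^2M$ points, satisfies
\[
\sum_{z\in\Omega'}|b^B(x)(z)|^2\le MY_B^2 .
\]
\end{lem}

\begin{proof}
Let $Q$ be the spectral projection of $\Sigma$ on $[0,T\eta]$, and put $F=\Pi QD$. By \eqref{eta}, the covariance of $FX^{(1)}$ has trace at most $2K\eta$ and norm at most $T\eta$, and
\begin{equation}\label{trace}
\tr\big(\Pi(I-Q)\big)\le2K/T .
\end{equation}
Define an $\R^{2K}$-valued filter $f$ of degree at most $n_1$ by
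\[
(fx)_t=n^{-1/2}F\big(x_{s+i}-\vartheta^ix_s\big)_{i=1}^{n_1},\qquad s=t-n_1 .
\]
If $x$ solves the recursion, the vector to which $F$ is applied depends only on $\xi$. By stationarity it has the law of $X^{(1)}$. So \eqref{gauss} gives
\begin{equation}\label{fx}
\big\||(fx)_t|\big\|_r^2\le(2+\eps)K\eta/n .
\end{equation}

We check that $f/(5A)\in\mathcal Q_B$. Extend the real linear maps above to complex records, and let $e_z=(n^{-1/2}z^{-t})_{-4m<t\le n}$. On the circle, $|f(z)|$ and $|Fe_z|$ differ by at most $CA/\sqrt n=o(1)$. Since $|e_z|\le\sqrt2$, we get $\|f\|_\infty\le5A$. The definition of $F$ and the bound $|Ue_z|\ge1-|e_z-e_z^\circ|$ give
\begin{equation}\label{deficit}
|Fe_z|\ge1-|(I-Q)(Ue_z,0)|-(A+1)|e_z-e_z^\circ| .
\end{equation}
Parseval's identity gives
\begin{equation}\label{frame}
\frac1M\sum_{z\in\Omega_B}(Ue_z)(Ue_z)^*\preceq\frac1KI .
\end{equation}
By \eqref{trace}, the middle term of \eqref{deficit} therefore has mean square at most $2/T=2\eps^5$ over $\Omega_B$.

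The last term of \eqref{deficit} vanishes in Case II. In Case I, the bound $|\hat e_z(w)|\le\min(1,2/(n|z-w|))$ shows that the instants $1\le t\le n$ contribute at most $C/(1+n\operatorname{dist}(z,\partial B))$ to $|e_z-e_z^\circ|^2$. This averages to $O(\log K/K)$ over $\Omega_B$. The functional $Ux\mapsto x_t^\circ$ has squared norm $2K/n$. So by \eqref{frame}, each of the $4m$ remaining instants contributes at most $6/n$ on average. As $A$ is fixed in Case I and $m/n\to0$, the last term has mean square $o(1)$.

By Markov's inequality, $|f|\ge1-\eps$ on $\Omega_B$ outside a fraction $8\eps^3+o(1)\le\eps^2$ of its points. Hence $f/(5A)\in\mathcal Q_B$.

Let $q$ be the minimizer defining $b^B(x)$, so that $R_q(x)\le R_f(x)/(5A)$. Let $\Omega'$ be the set of points of $\Omega_B$ where $|f|\ge1-\eps$ and $|q|\ge1/(6A)$. Lemma~\ref{commute}, applied to $q$ and $f/(5A)$, bounds the norm of $b_q(x)-b_f(x)$ on $\Omega'$ by $15AR_f(x)$. Since $fx$ is real, at most half of its energy lies at the frequencies of $\Omega_B$. So we may take
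\[
Y_B=M^{-1/2}\bigg[\frac1{1-\eps}\Big(\frac12\sum_{t=1}^{Ln}|(fx)_t|^2\Big)^{1/2}+15AR_f(x)\bigg].
\]
By \eqref{fx} and Minkowski's inequality,
\[
\|Y_B\|_r\le\sqrt{K\eta/M}\,\big[(1+C\eps)\sqrt L+75A\big]\le\Lambda\sqrt\eta .\qedhere
\]
\end{proof}

The trimmed mean removes the exceptional frequencies at almost no cost.

\begin{lem}\label{trim}
Let $l_1,\dots,l_d$ be independent symmetric random variables, with $d>2j$. Let $\Omega'$ omit at most $i<j$ of the indices. Then
\[
\E\TM(l)^2\le\frac j{j-i}\,\frac1{(d-2j)^2}\sum_{z\in\Omega'}\E l_z^2 .
\]
\end{lem}

\begin{proof}
Condition on the moduli, and let $\tau$ be the $(j+1)$th largest. All retained values lie in $[-\tau,\tau]$, so clipping every $l_z$ to this interval does not change the trimmed sum. That sum is an odd function of the signs, and changing the sign of $l_z$ moves it by at most $2\min(|l_z|,\tau)$. By the Efron--Stein inequality, its second moment is at most $\sum_z\min(|l_z|,\tau)^2\le\sum_{\Omega'}l_z^2+i\tau^2$. Finally, $(j-i)\tau^2\le\sum_{\Omega'}l_z^2$.
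\end{proof}

\paragraph{The selected band.}
Write $Y=Y_{\hat B}$. The rule of Step 2 gives
\[
w_{\hat B}Y\le\big(1+C|\tilde\vartheta-\vartheta|\big)\,\Big(\max_B\frac{Y_B}{S_B}\Big)\,w_{B^*}S_{B^*}.
\]
The variable $X_{n_1+2}-\vartheta N^{1/4}$ is centred Gaussian with bounded variance. Hence $\|\tilde\vartheta-\vartheta\|_r\le C\sqrt rN^{-1/4}\to0$. There are fewer than $N$ bands, so Lemmas~\ref{smallball} and~\ref{transfer} give
\[
\Big\|\max_BY_B/S_B\Big\|_{r/2}\le N^{2/r}\max_B\|Y_B\|_r\|1/S_B\|_r\le\Lambda/\sqrt K .
\]
H\"older's inequality, Lemma~\ref{goodband} and $r\to\infty$ now yield
\begin{equation}\label{selected}
\|w_{\hat B}Y\|_2\le\Lambda\sqrt\lambda,\qquad\|Y\|_4\le C\Lambda\sqrt\lambda .
\end{equation}
This argument needs no independence between the two records.

\paragraph{Decoupling the phases.}
The stationary response to \eqref{input} is
\[
\bar X_t=\frac{2\sigma}{\sqrt{Ln}}\re\sum_{z\in\Omega}s_zG_\vartheta(z)z^{-t}.
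\]
It is antiperiodic, and $|\bar X_t|\le C\sqrt M$. The difference $x=X^{(2)}-\bar X$ solves the recursion of Lemma~\ref{transfer}. By \eqref{equiv2},
\[
y_z=G_\vartheta(z)+\bar s_z\Delta_z,\qquad\Delta_z=\sigma^{-1}b^{\hat B}(x)(z).
\]
The sequence $x$ depends on the phases only through its initial value, taken at the instant of the uniform impulse. Given $\xi$ and the phases, this value is uniform on an interval of length $2N^{1/4}$. The centre of the interval is within $C\sqrt M=o(N^{1/4})$ of a function of $\xi$.

Enlarge the interval so that it no longer depends on the phases, and remove the conditioning of Step 3. This shows that the law of $(\xi,x,s)$ is at most $1+2\eps$ times a law under which $\xi$ keeps its distribution, while the phases are independent, uniform and independent of $(\xi,x)$. We may compute the risk under this second law. The bounds \eqref{selected} are unaffected, because $\hat B$ and $Y$ are functions of $\xi$.

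\paragraph{End of the proof.}
Condition on $(\xi,x)$. By Lemma~\ref{transfer}, $\sum_{\Omega'}|\Delta_z|^2\le MY^2/\sigma^2$. So $|\Delta_z|>Y/(\eps\sigma)$ for at most $3\eps^2M<j/2$ frequencies. Since $|G_t(z)-G_\vartheta(z)|\ge|t-\vartheta|/4$, the minimizer computed from $y_z$ in Step 4 is within $8|\Delta_z|$ of $\vartheta$. Therefore
\[
|\vartheta_0-\vartheta|\le8Y/(\eps\sigma).
\]
The trimmed mean is monotone and commutes with translations. So Taylor's formula gives
\[
|\bar\vartheta_N-\vartheta-\TM(l)|\le C|\vartheta_0-\vartheta|^2,\qquad l_z=\re\frac{\bar s_z\Delta_z}{\dot G_{\vartheta_0}(z)},\quad z\in\Omega\setminus\Omega_0 .
\]
Condition also on the phases in $\Omega_0$. The $l_z$ are then independent and symmetric, with $\E l_z^2=\frac12|1-\vartheta_0z|^4|\Delta_z|^2$. By Lemma~\ref{trim}, the conditional second moment of $\TM(l)$ is at most
\[
(1+C\eps)\big(w_{\hat B}+C|\vartheta_0-\vartheta|\big)^2\frac{Y^2}{2M\sigma^2}.
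\]
Since $N\le\Lambda\cdot2M\sigma^2$, we obtain
\[
\|\bar\vartheta_N-\vartheta\|_2\le\frac\Lambda{\sqrt N}\|w_{\hat B}Y\|_2+\frac{C\Lambda M}{\eps^2N}\|Y\|_4^2 .
\]
Insert \eqref{selected}. The last term is $o(\sqrt{\lambda/N})$, because $\lambda\le1$ and $\Lambda M=N^{o(1)}$. This proves \eqref{goal}, and hence the theorem.\qed

\subsection{Proof of Theorem \ref{lower}}
We hide one notch among many possible positions.

\begin{lem}\label{hide}
Let $0<\eta\le1/4$ and $J\ge\sqrt N$. Let $g_1,\dots,g_J$ be conjugation invariant functions from the circle to $[0,1]$. Assume that the sets $E_j=\{g_j>0\}$ are disjoint and that
\begin{equation}\label{cost}
(N+1)\int\log\frac1{1-g_j}\le\frac{\log N}{10}.
\end{equation}
Let $\mu_{\vartheta,j}\in\mathcal M$ have density $\eta|1-\vartheta\zeta|^2(1-g_j)$. Then every design and estimator satisfy
\[
\max_j\sup_{|\vartheta|\le N^{-1/4}}\E_{\vartheta,\mu_{\vartheta,j}}(\bar\vartheta_N-\vartheta)^2\ge(1-o(1))\frac\eta N ,
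\]
where the term $o(1)$ depends only on $N$.
\end{lem}

\begin{proof}
Let $\Gamma(f)$ be the Toeplitz matrix of order $N+1$ with symbol $f$, and put $g_0=0$. Under $\mathbf P_j$, let $v=(v_0,\dots,v_N)$ be centred Gaussian with covariance $\eta\Gamma(1-g_j)$. The noise can be realized as $\xi_t=v_t-\vartheta v_{t-1}$. Then
\[
X_t=v_t+\Big(\sum_{s\le t}\vartheta^{t-s}u_s-\vartheta^tv_0\Big).
\]
Reveal $v_0$ to the estimator. Let $h_t$ be the derivative of the bracket in $\vartheta$, with $u$ and $v_0$ held fixed, and let $h_0=0$. This sequence is predictable, so the Fisher information of the $j$th family is
\[
\mathcal I_j(\vartheta)=\eta^{-1}\E_j\,h^\top\Gamma(1-g_j)^{-1}h .
\]
Moreover, $|h|\le(1-|\vartheta|)^{-2}(\sqrt N+|v_0|)$. For fixed $\vartheta$, the vector $h$ is the same function of $v$ and the seed for every $j$.

We use two standard consequences of Jensen's inequality:
\[
\log\det\Gamma(f)\ge(N+1)\int\log f,\qquad\Gamma(f)^{-1}\preceq\Gamma(1/f).
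\]
By \eqref{cost}, $\det\Gamma(1-g_j)\ge N^{-1/10}$. As $\Gamma(1-g_j)\preceq I$, this implies both $d\mathbf P_j/d\mathbf P_0\le N^{1/20}$ and $\Gamma(1-g_j)\succeq N^{-1/10}I$. The latter gives $(1+N^{-1/10})\Gamma(1-g_j)\succeq\Gamma(1-g_j+N^{-1/5})$, and hence
\[
\Gamma(1-g_j)^{-1}\preceq(1+o(1))\big(I+N^{1/5}\Gamma(1_{E_j})\big).
\]
Change measure to $\mathbf P_0$ in the second term, and use $\sum_j\Gamma(1_{E_j})\preceq I$. For $|\vartheta|\le N^{-1/4}$ this gives
\[
\frac1J\sum_{j=1}^J\mathcal I_j(\vartheta)\le(1+o(1))\frac N\eta\Big(1+\frac{N^{1/4}}J\Big)=(1+o(1))\frac N\eta .
\]
The van Trees inequality \cite{GL} bounds the Bayes risk below by the inverse of the mean Fisher information plus the information of the prior. Take the squared cosine prior on $[-N^{-1/4},N^{-1/4}]$, whose information is $\pi^2\sqrt N$. Apply the inequality to the $j$ with the smallest mean information.
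\end{proof}

If $m<N^{2/3}$, then $\varkappa=o(1)$. Take $\eta=1/4$ and all $g_j=0$. By \eqref{psi}, $\lambda_m\le(1+o(1))\eta$. The first claim then follows from Lemma~\ref{hide} and \eqref{info}.

Now let $m\ge N^{2/3}$, and keep $\eta=1/4$. Given $W>0$, put $k=\lceil W\rceil$, $l=\lfloor(m-2)/k\rfloor$ and
\begin{equation}\label{test}
\psi_z(\zeta)=\Big(\frac1l\sum_{i<l}(\zeta/z)^i\Big)^k .
\end{equation}
At angular distance $\omega$ from $z$ we have $|\psi_z|\le\min(1,\pi/(l\omega))^k$. For $\omega\le\pi/l$ we have $|\psi_z|\ge(2/\pi)^k$. So the region $\omega\ge10\pi/l$ carries a fraction at most $10(\pi/20)^{2k}\le4^{-k}$ of $\int|\psi_z|^2$.

Choose $J=\lfloor l/20\rfloor$ disjoint open arcs of angular half-length $10\pi/l$ in the upper half circle. Let $g_j=1-e^{-W}$ on the $j$th arc and its conjugate, and $g_j=0$ elsewhere. Apply \eqref{psi} to $\psi_z$, with $z$ the centre of the $j$th arc. For $|\vartheta|\le N^{-1/4}$ we get
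\begin{equation}\label{notch}
\lambda_m(\vartheta,\mu_{\vartheta,j})\le(1+|\vartheta|)^4\eta\big[e^{-W}+(1-e^{-W})4^{-k}\big]\le(1+o(1))\,\eta\,e^{-W/4}.
\end{equation}
The left side of \eqref{cost} is at most $C(W+W^2)N/m$. So Lemma~\ref{hide} applies with $W=c\min(\varkappa,\sqrt\varkappa)$, and in this case $J\ge\sqrt N$. Combining it with \eqref{notch} and \eqref{info} proves the first claim.

For inputs that do not depend on the observations, use the same notches with $W=\log m$, for any $m\ge C$. Then $J\ge cm/\log m$, and the first inequality in \eqref{notch} gives $\lambda_m\le C\eta/m$. Also $\Gamma(1-g_j)^{-1}\preceq I+m\Gamma(1_{E_j})$. In the proof of Lemma~\ref{hide} we now have $h=h'+v_0h''$, where $h'$ depends only on the seed and $h''$ is nonrandom. No change of measure is needed, and
\[
\frac1J\sum_j\mathcal I_j(\vartheta)\le\frac{CN}\eta\Big(1+\frac mJ\Big)\le\frac{CN\log m}\eta .
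\]
The van Trees inequality gives a risk of at least $c\eta/(N\log m)$, while $\mathcal J_{m,N}\ge cNm/\eta$. This proves the second claim.\qed

\subsection{Proof of Corollary \ref{rates}}
Constants may now depend on $\alpha$, or on the length of the arc. Let $\mu\in\mathcal M_\alpha$. Use \eqref{test} with $z=e^{i\omega_0}$ and $k=\lceil\alpha\rceil+1$. Summing over dyadic distances from $z$ gives $\int|\psi_z|^2d\mu\le Cm^{-1-\alpha}$, while $\int|\psi_z|^2\ge c/m$. So $\lambda_m\le Cm^{-\alpha}$ by \eqref{psi}. The upper bound follows from Theorem~\ref{upper}(I) with $\delta=1$, whose procedure does not involve $\alpha$.

For the lower bound, let $b=c\log N/N$ and $\eta=b^\alpha/4$. Take frequencies $\omega_j$ spaced by $2b$ in $(b,\pi-b)$, and put
\[
1-g_j(e^{i\omega})=\min\Big(1,\frac{\big||\omega|-\omega_j\big|}b\Big)^\alpha,\qquad|\omega|\le\pi .
\]
Then $\mu_{\vartheta,j}\in\mathcal M_\alpha$. The integral in \eqref{cost} equals $2\alpha b/\pi$, so \eqref{cost} holds for small $c$. Lemma~\ref{hide} gives a risk of at least $(1-o(1))b^\alpha/(4N)$.

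Finally, suppose that $\mu$ vanishes on an arc with centre $z$. Take $\psi=((1+\zeta/z)/2)^{m-2}$ in \eqref{psi}. Then $\int|\psi|^2\ge1/m$ and $\int|\psi|^2d\mu\le Ce^{-cm}$. Theorem~\ref{upper}(II), with $m$ proportional to $N$, gives a risk of at most $Ce^{C\sqrt{\log N}-cN}$.\qed

\end{document}
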